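# Random assignments, degrees and Brégman's inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Give the edges of a graph independent exponential weights with mean 1, and look for the cheapest perfect matching. Lovász's energy bound shows that the expected cost in $K_{d,d}$ is at least 1. The true value tends to $\pi^2/6$, but the methods that find it rely on the symmetry of the graph.

We prove two bounds that depend only on the degrees and hold for every simple graph with a perfect matching. In the first, the cost of a matching is the *product* of its weights; this is the assignment problem with Gumbel weights. We bound the expected logarithm of the minimum cost, and each of its moments of nonzero order greater than $-1$. The bounds are attained exactly by disjoint unions of balanced complete bipartite graphs. The inequalities of Brégman and of Kahn and Lovász are the limiting case of order $-1$.

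In the second, the cost is the *sum* of the weights. For a graph with $n$ vertices and average degree $d$, the expected minimum is at least $\frac n2\sum_{k\ge1}\frac1{k(kd+1)}$. For integer $d$ this is within two percent of the value for disjoint copies of $K_{d,d}$, and the ratio tends to 1 as $d\to\infty$.

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices that has a perfect matching, and let $d_v$ be the degree of the vertex $v$. Suppose that the edges carry independent exponential weights $W_e$ with mean 1. We study the random variables

$$\mathcal L(G)=\min_M\sum_{e\in M}W_e,\qquad \Pi(G)=\min_M\prod_{e\in M}W_e,$$

where $M$ ranges over the perfect matchings. Both come from linear optimization problems: $-\log\Pi(G)$ is the maximum weight of a perfect matching for the weights $-\log W_e$, which have the standard Gumbel distribution.

Lovász [11], extending a theorem of Lyons, Pemantle and Peres [12] on shortest paths, bounded the expected optimum of a class of random linear programs from below by the minimum of a quadratic function, the *energy*. For a bipartite graph with average degree $d$, inequality (13) of [11] gives

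$$\mathsf E(\mathcal L(G))\ge \frac n{2d}.\tag{1}$$

For $K_{d,d}$ this bound is 1, and Lovász compared it with the limit $\pi^2/6$, which was then a conjecture. Aldous [1] proved the conjecture. Linusson and Wästlund [10] and Nair, Prabhakar and Sharma [14] then proved Parisi's formula

$$\mathsf E(\mathcal L(K_{d,d}))=\sum_{k=1}^d\frac1{k^2}.\tag{2}$$

The asymptotic values are also known for complete graphs [17] and for sufficiently dense random graphs [7]. These results are precise but concern special graphs, while (1) is general but misses the constant. We look for bounds that are both general and precise.

For counting perfect matchings there is such a bound. Their number satisfies

$$\mathrm{pm}(G)\le\prod_{v\in V}(d_v!)^{1/(2d_v)}.\tag{3}$$

This is Brégman's theorem [5] for bipartite graphs (see also [15, 16]). The general case is due to Kahn and Lovász (see [2]).

Our main result (Theorem 6) shows that (3) is one end of a family of sharp inequalities for random assignments. For $0<\alpha<1$,

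$$\mathsf E\big(\Pi(G)^{\alpha-1}\big)\le\prod_{v\in V}\left(\frac{d_v!\,\Gamma(\alpha)^{d_v}\,\Gamma(\alpha+1)^{d_v}}{\Gamma(d_v\alpha+1)}\right)^{1/(2d_v)},\tag{4}$$

and the reverse inequality holds for $\alpha>1$. Letting $\alpha\to0$ gives (3). Letting $\alpha\to1$ gives

$$\mathsf E(-\log\Pi(G))\le\frac12\sum_{v\in V}\big(H_{d_v}+\gamma-1\big),\tag{5}$$

where $H_d=1+\frac12+\dots+\frac1d$ and $\gamma$ is Euler's constant. In each case equality holds if and only if $G$ is a disjoint union of balanced complete bipartite graphs.

For sums we prove (Theorem 7) that if $G$ has average degree $d$, then

$$\mathsf E(\mathcal L(G))\ge\frac n2\sum_{k=1}^\infty\frac1{k(kd+1)}\ge\frac{\pi^2}{12}\cdot\frac n{d+1}.\tag{6}$$

Here $G$ need not be bipartite or regular. For large $d$ this improves (1) by the factor $\pi^2/6$, which is best possible by (2). Unlike (1), it requires the weights to be independent. Unlike (4), it is not exactly attained by $K_{d,d}$ for $d\ge2$, although the gap is less than two percent.

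Both proofs study the conditional distribution of the partner of a vertex $u$, given all weights except those at $u$. This is the point of view of the cavity method [13], but we assume no independence between the resulting probabilities. The cost paid at $u$ is an explicit function of this distribution (section 3). We then fix a vertex $v$ and show that the probabilities with which its neighbours choose it must fluctuate (section 5).

Some ingredients come from earlier work. We obtain (4) by integrating a local bound on a logarithmic derivative, as Davies, Jenssen, Perkins and Roberts [6] did for the matching polynomial. Optima under Gumbel perturbations were used to bound partition functions by Hazan and Jaakkola [9], and their exponential moments by Balog, Tripuraneni, Ghahramani and Weller [3]. The main new step is a correlation inequality for two neighbours competing for the same vertex (Lemma 8).

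## 2 Preliminaries: matchings and exponential variables

Throughout, $G$ is a simple graph on $n$ vertices with a perfect matching. We write $u\sim v$ for adjacency, $G-u-v$ for deletion of vertices, and $G\setminus e$ for deletion of an edge.

The minima $\mathcal L$ and $\Pi$ are defined for subgraphs in the same way as for $G$. They equal $\infty$ if there is no perfect matching. For the graph with no vertices, $\mathcal L=0$ and $\Pi=1$. We use the conventions $1/\infty=0$, $1/0=\infty$ and $0\log0=0$.

The optimal matching is almost surely unique. We denote it by $M$; the context will show whether it minimizes the sum or the product. Let $\mathcal F_u$ be the $\sigma$-field generated by the weights of the edges *not* incident with $u$. We write $\mathsf E(Y;A)$ for $\mathsf E(Y\mathbb 1_A)$.

Let $\psi=\Gamma'/\Gamma$, so that $\psi(d+1)=H_d-\gamma$. The Gamma$(\alpha)$ distribution has density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Its mean is $\alpha$, and the mean of its logarithm is $\psi(\alpha)$.

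We use two known facts.

**Proposition 1** *Let $E_1,\dots,E_d$ be independent exponential variables with mean 1, and let $\lambda_i\ge0$ have sum $\Lambda>0$. Then $\Lambda\min_i(E_i/\lambda_i)$ is exponential with mean 1. It is independent of the minimizing index, which equals $i$ with probability $\lambda_i/\Lambda$.*

**Proposition 2** (Alon and Friedland [2]) *Equality holds in (3) if and only if $G$ is a disjoint union of balanced complete bipartite graphs.*

Proposition 2 is needed only to identify the cases of equality. Inequality (3) itself will be a consequence of our results.

## 3 The cost at one vertex

We begin with products, for independent exponential weights with mean 1. For $\alpha>0$, let $\mathsf P_\alpha$ be the probability measure with density $\Pi(G)^{\alpha-1}/\mathsf E(\Pi(G)^{\alpha-1})$, and let $\mathsf E_\alpha$ be the corresponding expectation. The normalizing constant is finite, since $\Pi(G)^{\alpha-1}$ is at most the sum of $\prod_{e\in M_0}W_e^{\alpha-1}$ over all perfect matchings $M_0$.

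For $u\sim v$, define

$$\lambda_{uv}=\frac1{\Pi(G-u-v)},\qquad X_{uv}=\frac{\lambda_{uv}}{\sum_{k\sim u}\lambda_{uk}}.$$

The variable $X_{uv}$ is $\mathcal F_u$-measurable, and in general it differs from $X_{vu}$.

**Lemma 3** *Suppose that the edge $uv$ lies in a perfect matching. Then*

$$\mathsf E\big(\Pi(G)^{\alpha-1};\,uv\in M\mid\mathcal F_u\big)=\Gamma(\alpha)\,\Pi(G-u-v)^{\alpha-1}X_{uv}^{\alpha}.\tag{7}$$

*Under $\mathsf P_\alpha$, given $\mathcal F_u$, the event $uv\in M$ has probability $X_{uv}$. Given this event as well, $W_{uv}/X_{uv}$ has the Gamma$(\alpha)$ distribution.*

**Proof.** We have $\Pi(G)=\min_k W_{uk}/\lambda_{uk}$. Put $\Lambda=\sum_k\lambda_{uk}=\lambda_{uv}/X_{uv}$ and $T=\Lambda\,\Pi(G)$. By Proposition 1, given $\mathcal F_u$, the variable $T$ is exponential and independent of the partner of $u$, which is $v$ with probability $X_{uv}$. This gives (7).

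Weighting by $\Pi(G)^{\alpha-1}$ changes the conditional distribution of $T$ to Gamma$(\alpha)$ and preserves the independence. Finally, if $uv\in M$ then $W_{uv}=X_{uv}T$. □

It is convenient to normalize the moments of $\Pi(G)$ as

$$N_\alpha(G)=\Gamma(\alpha)^{-n/2}\,\mathsf E\big(\Pi(G)^{\alpha-1}\big).$$

To *plant* a perfect matching $M_0$ means to give its edges Gamma$(\alpha)$ weights, while the other weights remain exponential and all remain independent. Let $p_\alpha(M_0)$ be the probability that the planted matching has the smallest product.

**Lemma 4** *We have $N_\alpha(G)=\sum_{M_0}p_\alpha(M_0)$. In particular, $N_1(G)=1$, and $N_\alpha(G)\to\mathrm{pm}(G)$ as $\alpha\to0$. Furthermore,*

$$\frac d{d\alpha}\log N_\alpha(G)=\frac12\sum_{v\in V}\sum_{u\sim v}\mathsf E_\alpha(X_{uv}\log X_{uv}).\tag{8}$$

**Proof.** On the event $M=M_0$, the function $\Gamma(\alpha)^{-n/2}\Pi(G)^{\alpha-1}$ equals the density of the planted distribution with respect to the original one. This proves the first formula. As $\alpha\to0$, the planted weights tend to 0 in probability, and so $p_\alpha(M_0)\to1$.

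The left hand side of (8) is $\mathsf E_\alpha(\log\Pi(G))-\frac n2\psi(\alpha)$. Counting each edge of $M$ at both of its ends and using Lemma 3, we get

$$\mathsf E_\alpha(\log\Pi(G))=\frac12\sum_u\sum_{v\sim u}\mathsf E_\alpha\Big(X_{uv}\big(\psi(\alpha)+\log X_{uv}\big)\Big).$$

Since $\sum_{v\sim u}X_{uv}=1$, this proves (8). □

For sums, a different function takes the place of the entropy.

**Lemma 5** *Let the $W_e$ be independent and exponential with means $w_e>0$. Let $M$ minimize the sum of the weights, and put $Y_{uv}=\mathsf P(uv\in M\mid\mathcal F_u)$. Then*

$$\mathsf E(\mathcal L(G))=\frac12\sum_{u\in V}\mathsf E\int_0^\infty-\log\Big(\sum_{v\sim u}\min\{Y_{uv},\,t/w_{uv}\}\Big)\,dt.\tag{9}$$

**Proof.** Fix $u$ and condition on $\mathcal F_u$. Put $c_v=1/w_{uv}$ and $p_v=\mathcal L(G-u-v)$. Then $\mathcal L(G)=\min_v(W_{uv}+p_v)$ has the survival function

$$S(y)=\exp\Big(-\sum_vc_v(y-p_v)_+\Big).$$

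The joint density of the events $uv\in M$ and $\mathcal L(G)=y$ is $c_vS(y)$ for $y>p_v$. Hence $Y_{uv}=c_v\int_{p_v}^\infty S$, and the expected weight of the edge of $M$ at $u$ is

$$\int_{-\infty}^\infty\sum_vc_v(y-p_v)_+\,S(y)\,dy=\int_{-\infty}^\infty-S(y)\log S(y)\,dy.$$

Substitute $t=\int_y^\infty S$. Then $dt=-S(y)\,dy$, and

$$\sum_v\min\{Y_{uv},c_vt\}=\sum_vc_v\int_{\max\{y,p_v\}}^\infty S=\int_y^\infty(-S')=S(y).$$

So the expected weight is the integral in (9). Summing over $u$ counts each edge of $M$ twice. □

## 4 Two extremal problems

How cheap can the optimal matching be if only the degrees are known? For products the answer is exact. Put

$$B_\alpha(d)=\frac{d!\,\Gamma(\alpha+1)^d}{\Gamma(d\alpha+1)}.$$

**Theorem 6** *Let $G$ be a simple graph with a perfect matching, and let the edge weights be independent and exponential with mean 1. Then the function*

$$F(\alpha)=\log N_\alpha(G)-\sum_{v\in V}\frac{\log B_\alpha(d_v)}{2d_v}\qquad(\alpha>0)$$

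*vanishes identically if $G$ is a disjoint union of balanced complete bipartite graphs. For every other $G$, we have $F'(\alpha)>0$ for all $\alpha>0$.*

*Consequently (4) holds for $0<\alpha<1$, its reverse holds for $\alpha>1$, and (5) holds. In each case there is equality exactly for these disjoint unions.*

The second paragraph follows from the first. Indeed $F(1)=0$, inequality (4) says that $F(\alpha)\le0$, and (5) says that $F'(1)\ge0$.

For sums we can allow more general weights.

**Theorem 7** *Let $G$ be a simple graph on $n$ vertices with a perfect matching. Let the $W_e$ be independent nonnegative random variables with log-concave survival functions and finite means $w_e>0$. Then*

$$\mathsf E(\mathcal L(G))\ge\frac n2\int_0^\infty-\log\Big(1-\frac1n\sum_{v\in V}\prod_{e\ni v}\big(1-t/w_e\big)_+\Big)\,dt.\tag{10}$$

*If all $w_e=1$ and $G$ has average degree $d$, then (6) holds.*

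Both theorems are proved in section 6. Two examples show how much room Theorem 7 leaves.

**Example 1** For $K_{d,d}$, the first bound in (6) is

$$\sum_{k=1}^\infty\frac d{k(kd+1)}=\zeta(2)-\sum_{k=1}^\infty\frac1{k^2(kd+1)}\ge\zeta(2)-\frac1{d+1}-\frac{\zeta(3)-1}d.$$

The true value (2) is at most $\zeta(2)-1/(d+1)$. So the error is less than $0.203/d$, which is below two percent for $d\ge7$. For $d=1,\dots,6$, the ratios of the bound to the true value are, to three decimal places,

$$1,\quad0.982,\quad0.981,\quad0.983,\quad0.984,\quad0.986.$$

Both quantities add up over disjoint copies of $K_{d,d}$.

**Example 2** The bound (1) requires only that the *joint* survival function of the weights be log-concave. Theorem 7 cannot be extended that far. Split a $d$-regular bipartite graph into $d$ perfect matchings, and give all edges of the $i$-th matching the same weight $T_i$, where the $T_i$ are independent and exponential with mean 1. The joint survival function is log-concave, and

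$$\mathsf E(\mathcal L(G))\le\frac n2\,\mathsf E(\min_iT_i)=\frac n{2d}.$$

So (1) is sharp under its own hypothesis, and the extra factor $\pi^2/6$ is due to independence.

## 5 Three probabilistic lemmas

The first lemma concerns two neighbours $u,u'$ that compete for a vertex $v$. The weights are independent and exponential with mean 1, and $M$ minimizes the product. Let $R$ be a random variable, independent of everything else, with $\mathsf P(R\le r)=r^\alpha$ for $0\le r\le1$.

**Lemma 8** *Let $uv$ and $u'v$ be distinct edges, each lying in a perfect matching. Put $X=X_{uv}$ and $X'=X_{u'v}$. Then for $\alpha>0$ and $0<t<1$,*

$$\mathsf P_\alpha(X>t,\ u'v\in M)+\mathsf P_\alpha(X'>t,\ uv\in M)\le\mathsf E_\alpha(X;\,RX>t)+\mathsf E_\alpha(X';\,RX'>t).\tag{11}$$

*If for some $\alpha$ equality holds for almost all $t$, then it holds for all $\alpha$ and $t$.*

**Proof.** We express all four terms through a single measure, which lives on the weightings in which $u$ and $u'$ are tied for $v$. Let $\Phi$ be the indicator function of $(t,1]$.

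Put $a=W_{uv}$ and $a'=W_{u'v}$, and let $\omega$ denote the remaining weights. Put

$$m=\Pi(G-u'-v),\qquad m'=\Pi(G-u-v),$$

and let $\Pi_0$ be the smallest product of a perfect matching that contains neither $uv$ nor $u'v$. These three quantities depend only on $\omega$, and

$$\Pi(G)=\min\{am',\ a'm,\ \Pi_0\}.$$

Let $k$ range over the neighbours of $u$ other than $v$. Define

$$b_k=\frac1{\Pi(G-u-k-u'-v)},\qquad g_k=\frac1{\Pi((G-u-k)\setminus u'v)},$$

with the convention that $b_{u'}=0$ if $u'\sim u$. None of $b_k$, $g_k$, $m'$ depends on $a'$ or on the weights at $u$. Classifying matchings by the partner of $u$ gives

$$m=\min_k\frac{W_{uk}}{b_k},\qquad \Pi_0=\min_k\frac{W_{uk}}{g_k}.\tag{12}$$

We also have $\lambda_{uv}=1/m'$ and $\lambda_{uk}=\max\{b_k/a',g_k\}$. Therefore $X=f(a')$, where

$$f(y)=\Big(1+m'\sum_k\max\{b_k/y,\ g_k\}\Big)^{-1}.$$

The function $f$ is continuous and nondecreasing. Since $m<\infty$, some $b_k$ is positive, and so $f(y)\to0$ as $y\to0$.

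A tie occurs when $a=\eta m$ and $a'=\eta m'$ for some $\eta>0$. Let $x$ and $x'$ be the values that $X$ and $X'$ take at such a tie. They are functions of $(\eta,\omega)$:

$$\frac1x=1+\sum_k\max\{b_k/\eta,\ m'g_k\},\qquad\frac1{x'}=1+\sum_l\max\{b'_l/\eta,\ mg'_l\}.\tag{13}$$

Here $l$ ranges over the neighbours of $u'$ other than $v$, and $b'_l,g'_l$ are defined like $b_k,g_k$ with $u$ and $u'$ interchanged.

Define a $\sigma$-finite measure on the pairs $(\eta,\omega)$ by

$$d\mu=\frac{(\eta mm')^{\alpha-1}}{\mathsf E(\Pi(G)^{\alpha-1})}\,e^{-\eta(m+m')}\,\mathbb 1\{\eta mm'<\Pi_0\}\,d\eta\,d\mathsf P(\omega).$$

Substitute $a=\eta m$. The event $uv\in M$ then says that $a'>\eta m'$ and $\eta mm'<\Pi_0$, and on this event $\Pi(G)=\eta mm'$. Integrating over $a'$, we get for every nonnegative measurable $h$

$$\mathsf E_\alpha\big(h(a/m,\omega);\,uv\in M\big)=\int h\,m\,d\mu.\tag{14}$$

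*Step 1: the four terms.* Since $X'=x'(a/m,\omega)$, equation (14) gives

$$\mathsf P_\alpha(X'>t,\ uv\in M)=\int m\,\Phi(x')\,d\mu.\tag{15}$$

We claim that also

$$\mathsf E_\alpha(X;\,RX>t)=\int m\,\Phi(x)\,d\mu.\tag{16}$$

Condition on $\mathcal F_u$, and put $y_0=am'/m$, so that $x(a/m,\omega)=f(y_0)$. For $0<y\le a'$, the event $\{uv\in M,\ y_0<y\}$ is the event that $uv$ would belong to the optimal matching if $a'$ were lowered to $y$. On this event the optimum is $am'$, both before and after the change. Applying (7) to the changed weights gives

$$\mathsf E\big(\Pi(G)^{\alpha-1};\ uv\in M,\ y_0<y\mid\mathcal F_u\big)=\Gamma(\alpha)\,(m')^{\alpha-1}f(y)^\alpha.$$

Thus under $\mathsf P_\alpha$, given $\mathcal F_u$ and $uv\in M$, the variable $y_0$ has the continuous distribution function $(f(y)/X)^\alpha$ on $(0,a']$. It follows that $f(y_0)/X$ is distributed as $R$. Since $\mathsf P_\alpha(uv\in M\mid\mathcal F_u)=X$, equation (14) yields (16).

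By (15), (16) and their counterparts for $u'$, the right hand side of (11) minus its left hand side is

$$\Delta=\int(m-m')\big(\Phi(x)-\Phi(x')\big)\,d\mu.\tag{17}$$

*Step 2: the distribution of $m$ at a tie.* Fix $\eta$ and the weights in $\omega$ of the edges not incident with $u$. This fixes $m'$, $b_k$, $g_k$ and $x$. Put $\rho_k=\max\{b_k,\eta m'g_k\}$. By (13),

$$\eta+\sum_k\rho_k=\eta/x.$$

Let $j$ be the index attaining the first minimum in (12), so that $W_{uj}=b_jm$. Up to a null set, the requirements that $j$ attains this minimum and that $\eta mm'<\Pi_0$ together say that

$$b_j>\eta m'g_j,\qquad\text{and}\qquad W_{uk}>\rho_km\quad\text{for all }k\ne j.$$

In particular $\rho_j=b_j$. So we may write $W_{uk}=\rho_km+E_k$, where $E_j=0$ and the other $E_k$ are positive. In the coordinates $(m,j,(E_k))$, the measure that $\mu$ induces on the weights $W_{uk}$ is a constant multiple of

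$$m^{\alpha-1}e^{-\eta m/x}\,dm\ \cdot\ b_j\,\mathbb 1\{b_j>\eta m'g_j\}\ \cdot\ \prod_{k\ne j}e^{-E_k}\,dE_k.$$

This measure is finite, and we may ignore the case when it is zero. After normalization, $m$ is independent of $(j,(E_k))$ and has mean $\alpha x/\eta$. Hence

$$\int m\,\Phi(x)\,d\mu=\int\frac\alpha\eta\,x\,\Phi(x)\,d\mu.\tag{18}$$

*Step 3: monotonicity.* Now fix $j$ and the $E_k$ as well, and let $m$ vary. We show that $x'$ is a nonincreasing function of $m$.

The numbers $b'_l$ do not depend on the weights at $u$. Neither does $g'_u$, in case $u\sim u'$. For $l\ne u$, classifying matchings by the partner of $u$ gives

$$mg'_l=\max_{k\notin\{u',l\}}\ \frac1{\Pi(G-u'-l-u-k)}\cdot\frac m{W_{uk}},$$

where an empty maximum is 0. Each ratio $m/W_{uk}=1/(\rho_k+E_k/m)$ is nondecreasing in $m$. By (13), $x'$ is indeed nonincreasing.

An increasing and a nonincreasing function of one random variable have nonpositive covariance. Applying this to $m$ and $\Phi(x')$, and integrating over the variables that were fixed, we obtain

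$$\int m\,\Phi(x')\,d\mu\le\int\frac\alpha\eta\,x\,\Phi(x')\,d\mu.\tag{19}$$

All these integrals are finite, since $\int(\alpha x/\eta)\,d\mu=\int m\,d\mu\le1$. Relations (18) and (19) also hold with $u$ and $u'$ interchanged. Substituting all four into (17), we get

$$\Delta\ge\int\frac\alpha\eta\,(x-x')\big(\Phi(x)-\Phi(x')\big)\,d\mu\ge0.$$

This proves (11).

Suppose that $\Delta=0$ for almost all $t$. Integrating over $t$ gives $\int(x-x')^2\eta^{-1}d\mu=0$, so $x=x'$ almost everywhere. The functions $x,x'$ and the null sets of $\mu$ do not depend on $\alpha$. Hence (17) vanishes for all $\alpha$ and $t$. □

The next lemma turns this comparison into a bound on entropy. Its hypothesis is a one-sided version of Stein's characterization of the beta distribution with parameters $\alpha$ and $(d-1)\alpha$; compare [8].

**Lemma 9** *Let $X_1,\dots,X_d$ be random variables with values in $(0,1]$ such that $\sum_i\mathsf E(X_i)=1$. Let $\alpha>0$, and let $R$ be as above. Suppose that*

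$$D(t)=(d-1)\sum_i\mathsf E(X_i;\,RX_i>t)-\sum_i\mathsf E(1-X_i;\,X_i>t)$$

*is nonnegative for $0<t<1$. Then*

$$-\sum_i\mathsf E(X_i\log X_i)\le\psi(d\alpha+1)-\psi(\alpha+1),$$

*with equality if and only if $D=0$ almost everywhere.*

**Proof.** For complex $z$ with positive real part, define

$$\sigma(z)=\sum_i\mathsf E(X_i^z),\qquad r(z)=\sigma(z)\,\frac{\Gamma(z+d\alpha)}{\Gamma(z+\alpha)},\qquad\widehat D(z)=\int_0^1t^{z-1}D(t)\,dt.$$

We have $\sigma(1)=1$ and $\sigma'(1)=\sum_i\mathsf E(X_i\log X_i)$. So the inequality to be proved is $r'(1)\ge0$.

Since $\mathsf E(R^z)=\alpha/(z+\alpha)$,

$$z\widehat D(z)=\frac{(d-1)\alpha}{z+\alpha}\,\sigma(z+1)-\sigma(z)+\sigma(z+1)=\frac{z+d\alpha}{z+\alpha}\,\sigma(z+1)-\sigma(z).$$

Equivalently,

$$r(z+1)-r(z)=\frac{\Gamma(z+d\alpha)}{\Gamma(z+\alpha)}\,z\widehat D(z).\tag{20}$$

In the strip $1/2\le\operatorname{Re}z\le3/2$, the function $r$ is holomorphic and grows at most polynomially. So $r(z)\pi^2/\sin^2\pi z$ decays exponentially at both ends of the strip. Its only singularity there is at $z=1$, with residue $r'(1)$. By the residue theorem and the periodicity of $\sin^2\pi z$,

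$$r'(1)=\frac1{2\pi}\int_{-\infty}^\infty q(\tfrac12+iy)\,dy,\qquad q(z)=\big(r(z+1)-r(z)\big)\frac{\pi^2}{\sin^2\pi z}.$$

By (20) and the identity $\pi/\sin\pi z=\Gamma(z)\Gamma(1-z)$,

$$q(z)=\widehat D(z)\cdot\frac{\Gamma(z)}{\Gamma(z+\alpha)}\cdot\Gamma(z+1)\cdot\Gamma(z+d\alpha)\cdot\Gamma(1-z)\cdot\Gamma(1-z).$$

On the line $z=\frac12+iy$, each of these six factors has the form $\int e^{iy\tau}h(\tau)\,d\tau$, with $h$ nonnegative and integrable. To see this, substitute $t=e^{\pm\tau}$ in the definition of $\widehat D$, in the beta integral

$$\frac{\Gamma(z)}{\Gamma(z+\alpha)}=\frac1{\Gamma(\alpha)}\int_0^1t^{z-1}(1-t)^{\alpha-1}dt,$$

and in Euler's integral for $\Gamma$.

The function $h$ belonging to $\Gamma(z+1)$ is bounded, continuous and everywhere positive. So the convolution of the six functions is continuous, and by Fourier inversion $r'(1)$ is its value at 0. This value is positive, unless $D=0$ almost everywhere, in which case it is 0. □

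The third lemma will be applied to sums. Its proof is the count of correctable erasures in a product of Reed–Solomon codes. Dimension arguments of this kind are also used in bootstrap percolation [4].

**Lemma 10** *Let $\xi_1,\dots,\xi_d$ be independent random elements. For each $i$, let $C_i$ be a measurable function of $(\xi_l)_{l\ne i}$ with values in $\mathbb R\cup\{\infty\}$. Suppose that $\min_iC_i$ is almost surely attained by a unique index $I$, and put $Y_i=\mathsf P(I=i\mid\xi_l,\ l\ne i)$. Then for all $t_1,\dots,t_d\in[0,1]$,*

$$\sum_i\mathsf E(\min\{Y_i,t_i\})\le1-\prod_i(1-t_i).$$

**Proof.** Take $N$ independent copies of each $\xi_i$. Each cell of the grid $\{1,\dots,N\}^d$ then specifies a sample of $(\xi_1,\dots,\xi_d)$. The function $C_i$ is constant along each line in direction $i$; call this constant the *value* of the line. Almost surely, one of the $d$ lines through each cell has strictly smallest value. We say that this line *owns* the cell.

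Put $k_i=\lfloor t_iN\rfloor$. On each line in direction $i$, mark $k_i$ of the cells it owns, or all of them if it owns fewer. We claim that at least $\prod_i(N-k_i)$ cells remain unmarked.

Consider the real polynomials that have degree less than $N-k_i$ in the $i$-th variable, for every $i$. As functions on the grid they form a space of dimension $\prod_i(N-k_i)$. So it suffices to show that such a polynomial $P$ vanishes on the whole grid if it vanishes on the unmarked cells.

Suppose not. Among the cells where $P\ne0$, choose one whose owner $\ell$ has the smallest value, and let $i$ be the direction of $\ell$. A cell of $\ell$ that $\ell$ does not own is owned by a line of smaller value, so $P$ vanishes there. Thus on $\ell$ the polynomial can be nonzero only at marked cells owned by $\ell$. It has at least $N-k_i$ zeros on $\ell$ and degree less than $N-k_i$, so it vanishes on $\ell$. This contradiction proves the claim.

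The proportion of marked cells is therefore at most $1-\prod_i(1-k_i/N)$. Given the samples that determine a line in direction $i$, the number of cells it owns is binomial with parameters $N$ and $Y_i$. Taking expectations and letting $N\to\infty$ proves the lemma. □

## 6 Bounds in terms of the degrees: proofs

### 6.1 Proof of Theorem 6

Suppose first that every edge lies in a perfect matching. Fix a vertex $v$, and sum (11) over all unordered pairs of its neighbours. By Lemma 3, the left hand sides add up to

$$\sum_{u\sim v}\mathsf P_\alpha(X_{uv}>t,\ uv\notin M)=\sum_{u\sim v}\mathsf E_\alpha(1-X_{uv};\,X_{uv}>t).$$

The right hand sides add up to $(d_v-1)\sum_{u\sim v}\mathsf E_\alpha(X_{uv};\,RX_{uv}>t)$. Moreover,

$$\sum_{u\sim v}\mathsf E_\alpha(X_{uv})=\sum_{u\sim v}\mathsf P_\alpha(uv\in M)=1.$$

So the variables $X_{uv}$ $(u\sim v)$ satisfy the hypotheses of Lemma 9 under $\mathsf P_\alpha$. By (8),

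$$F'(\alpha)=\frac12\sum_v\Big(\psi(d_v\alpha+1)-\psi(\alpha+1)+\sum_{u\sim v}\mathsf E_\alpha(X_{uv}\log X_{uv})\Big),$$

and by Lemma 9 every term of the outer sum is nonnegative.

If $F'$ vanishes at some point, then by Lemma 9 there is equality in (11) at that point, for almost all $t$ and for all $v,u,u'$. By the last assertion of Lemma 8, this persists for every $\alpha$. So $F'$ is either identically 0 or everywhere positive.

Now suppose that some edges lie in no perfect matching. Deleting them leaves $N_\alpha$ unchanged and lowers some degrees. Since $\psi$ is strictly increasing, the result for the smaller graph gives $F'>0$ for $G$.

In either case $F$ is constant or has positive derivative everywhere. We have $F(1)=0$, and by Lemma 4,

$$\lim_{\alpha\to0}F(\alpha)=\log\mathrm{pm}(G)-\sum_v\frac{\log d_v!}{2d_v}.\tag{21}$$

Hence $F$ is constant if and only if equality holds in (3). Proposition 2 completes the proof. □

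### 6.2 Proof of Theorem 7

We first reduce to exponential weights. Let $W$ have a log-concave survival function $S$ and mean $w$. The function $\log S(t)+t/w$ is concave and vanishes at 0. So $S(t)-e^{-t/w}$ changes sign at most once, from positive to negative. Its integral over $[0,\infty)$ is 0, and therefore $\int_0^yS\ge\int_0^ye^{-t/w}dt$ for all $y\ge0$.

This says that replacing $W$ by an exponential variable with the same mean does not increase $\mathsf E(\min\{W,y\})$. As a function of a single weight, $\mathcal L(G)$ has the form $\min\{W_e+A,B\}$, where one of $A$ and $B$ may be infinite. Replacing the weights one at a time, we may assume that they are all exponential.

We want to apply Lemma 10 to the neighbours of a vertex. They may be adjacent to each other, so we represent the weights by independent data attached to the vertices. For every edge $e=yz$ take two independent uniform variables $\theta_{y,e},\theta_{z,e}\in[0,1]$, and set

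$$W_e=-w_e\log\big((\theta_{y,e}+\theta_{z,e})\bmod1\big).$$

The vectors $\xi_u=(\theta_{u,e})_{e\ni u}$ are independent. Given all of them except $\xi_u$, the weights not at $u$ are determined, and the weights at $u$ are independent with their original distributions. Hence

$$\mathsf P(uv\in M\mid\xi_z,\ z\ne u)=Y_{uv}.$$

Fix $v$. Its partner in $M$ is the neighbour $u$ minimizing $W_{uv}+\mathcal L(G-u-v)$. Subtracting the total weight at $v$, we see that it also minimizes

$$C_u=\mathcal L(G-u-v)-\sum_{z\sim v,\ z\ne u}W_{zv},$$

which does not depend on $\xi_u$. Condition on all $\xi_z$ for which $z$ is not a neighbour of $v$. Lemma 10, with $t_u=\min\{t/w_{uv},1\}$, gives after averaging

$$\sum_{u\sim v}\mathsf E\big(\min\{Y_{uv},\,t/w_{uv}\}\big)\le1-\prod_{e\ni v}(1-t/w_e)_+.$$

Put $Q_u(t)=\sum_{v\sim u}\min\{Y_{uv},t/w_{uv}\}$. Summing the last inequality over $v$, we get

$$\frac1n\sum_u\mathsf E(Q_u(t))\le1-\frac1n\sum_v\prod_{e\ni v}(1-t/w_e)_+.$$

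On the other hand, Lemma 5 and the convexity of $-\log$ give

$$\mathsf E(\mathcal L(G))\ge\frac n2\int_0^\infty-\log\Big(\frac1n\sum_u\mathsf E(Q_u(t))\Big)\,dt.$$

Together these prove (10).

If all $w_e=1$, then by convexity $\frac1n\sum_v(1-t)^{d_v}\ge(1-t)^d$ for $0\le t\le1$. Furthermore,

$$\int_0^1-\log\big(1-(1-t)^d\big)\,dt=\sum_{k=1}^\infty\frac1k\int_0^1(1-t)^{kd}\,dt=\sum_{k=1}^\infty\frac1{k(kd+1)}.$$

This is the first inequality in (6). The second follows from $kd+1\le k(d+1)$. □

## 7 Combinatorial applications

Since $F$ is nondecreasing and $F(1)=0$, the limit (21) is at most 0. This part of the argument did not use Proposition 2, so it gives another proof of the inequality (3) of Brégman and of Kahn and Lovász. It treats bipartite and nonbipartite graphs alike.

For $0<\alpha<1$, the number $N_\alpha(G)$ measures how many perfect matchings can be told apart through noise. Plant a uniformly random perfect matching, and try to recover it from the weights. The likelihood of $M_0$ is proportional to $\prod_{e\in M_0}W_e^{\alpha-1}$, so the best guess is the matching with the smallest product. By Lemma 4, this guess is correct with probability $N_\alpha(G)/\mathrm{pm}(G)$. Theorem 6 therefore gives:

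**Corollary 11** *Let $0<\alpha<1$, and plant a uniformly random perfect matching with Gamma$(\alpha)$ weights in a simple graph $G$ that has a perfect matching. No procedure recovers it with probability greater than*

$$\frac1{\mathrm{pm}(G)}\prod_{v\in V}B_\alpha(d_v)^{1/(2d_v)}.$$

*For $K_{d,d}$, the best probability of recovery is exactly $\Gamma(\alpha+1)^d/\Gamma(d\alpha+1)$.*

In the rest of this section the weights are independent and exponential with mean 1. The case of equality in Theorem 6 gives a counterpart of Parisi's formula for all moments.

**Corollary 12** *For every $s>-1$,*

$$\mathsf E\big(\Pi(K_{d,d})^s\big)=\frac{d!\,\Gamma(s+1)^d\,\Gamma(s+2)^d}{\Gamma(ds+d+1)}.$$

*In particular, the maximum weight of an assignment in a $d\times d$ matrix of independent standard Gumbel variables has mean $d(H_d+\gamma-1)$ and variance*

$$d\Big(\frac{\pi^2}3-1\Big)-d^2\sum_{k>d}\frac1{k^2}.$$

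The mean and the variance are obtained by differentiating the logarithm of the formula at $s=0$.

Since (4) bounds exponential moments, it also shows that the optimum rarely exceeds the bound in (5) by much.

**Corollary 13** *Let $G$ be a simple graph on $n$ vertices with a perfect matching, and let $A$ denote the right hand side of (5). Then for $0\le y\le3n/2$,*

$$\mathsf P\big(-\log\Pi(G)\ge A+y\big)\le e^{-y^2/(6n)}.$$

**Proof.** Let $K(s)$ be the logarithm of the right hand side of (4) at $\alpha=1-s$. Then $K(0)=0$ and $K'(0)=A$. For $0\le s\le1/2$,

$$K''(s)\le\frac n2\big(\psi'(1/2)+\psi'(3/2)\big)=\frac n2(\pi^2-4)<3n.$$

Hence $\mathsf E(\Pi(G)^{-s})\le\exp(sA+3ns^2/2)$. Apply Markov's inequality with $s=y/(3n)$. □

Finally, (6) gives $\mathsf E(\mathcal L(K_n))\ge\pi^2/12$ for every even $n$, and $\mathsf E(\mathcal L(K_{d,d}))\ge\frac{\pi^2}6\cdot\frac d{d+1}$. These recover the lower bounds in the known limit theorems. The proof shows that, of the structure of these graphs, the lower bounds need only the numbers of vertices and edges.

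## 8 Concluding remarks

We have not proved the exact analogue of Theorem 6 for sums. Is it true that every $d$-regular simple graph on $n$ vertices with a perfect matching satisfies

$$\mathsf E(\mathcal L(G))\ge\frac n{2d}\sum_{k=1}^d\frac1{k^2}$$

for independent exponential weights with mean 1? Theorem 7 establishes this up to a factor of $0.98$, and up to a factor $1-O(1/d)$ for large $d$.

The obstacle can be seen by comparing (8) with (9). The entropy is a sum of terms belonging to single edges, so it can be regrouped around the other endpoints without loss. The function in (9) is not such a sum, and we had to apply Jensen's inequality before regrouping.
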